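\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F_{\delta;L}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Error Bound for Multi-layer Neighborhood Smoothing, in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
He, Huang, Jing and Li state that their neighborhood smoothing estimator, applied to $K\lesssim n^2\log n$ layers on $n$ nodes drawn from a piecewise Lipschitz graphon, has mean squared error $O(\{\log n/(nK)\}^{1/3}+(\log n/n)^{1/2})$ with probability $1-n^{-\gamma}$. We give a self-contained proof, about a page long, of a corrected form of this theorem. It uses one deterministic lemma for both nodes and layers, and one concentration bound for pairs of rows. Whenever the estimator borrows from other layers, we require Lipschitz pieces longer than a large multiple of $(\log n/n)^{1/2}$, a number of layers $K\gtrsim(n\log n)^{1/2}$, and node neighborhoods of equal size. Counterexamples show that the statement is false if any one of these requirements is dropped.
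\end{abstract}

\begin{keyword}
Neighborhood smoothing \sep Multi-layer networks \sep Graphon \sep Error bound
\end{keyword}
\end{frontmatter}

\section{Introduction}

A multi-layer network records several kinds of relation among the same nodes, such as trade in different goods among the same countries. Each possible edge is observed only once, so an estimate of its probability has to borrow from similar nodes or similar layers.

For one network drawn from a piecewise Lipschitz graphon, Zhang, Levina and Zhu \cite{ZLZ} average similar rows of the adjacency matrix and obtain mean squared error $O((\log n/n)^{1/2})$. Issartel \cite{Iss} builds on their dissimilarity to estimate distances between nodes in arbitrary graphons. For networks observed over time, the methods of \cite{ZCL,LLR} first average across time and then select similar nodes. He, Huang, Jing and Li \cite{HHJL} let the layers have latent positions as well. Their multi-layer neighborhood smoothing (MNS) estimator selects similar layers, and then similar nodes within each of them. It also serves as the starting point of the iterative method of Guo et al.\ \cite{GLWZ}.

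This paper concerns the main error bound for MNS, Theorem 1 of \cite{HHJL}. The only argument for it that we know is the original one. That argument introduces a node distance pooled over layers and treats nodes and layers in separate lemmas. It applies Bernstein's inequality three times, twice to sums over a data-dependent set of layers, and it quotes the theorem of \cite{ZLZ} when there are few layers.

Our first contribution is a proof that needs none of these steps. We regard the data as a single list of $nK$ rows and control the inner product of every two distinct rows. This one event governs the choice of nodes. It also governs the choice of layers, since an inner product of two layers is an average of inner products of rows. Finally, it bounds the noise in every average of rows, however they were chosen. The geometric step and the expansion of the noise into pairs come from the single-layer analysis in \cite{ZLZ}, and we prove both here.

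Our second contribution is to determine where the bound is true. As printed, it is false in part of its range. We prove it under the original hypotheses when the estimator uses one layer, and under three further requirements otherwise. We show by counterexample that none of the three can be removed. The counterexamples play no part in the proof of the bound.

\section{Methodology}
\subsection{The model and the estimator}

Let $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_K$ be independent and uniform on $[0,1]$. Let $f:[0,1]^3\to[0,1]$ be symmetric in its first two arguments, and put $P^k_{ij}=f(\xi_i,\xi_j,\eta_k)$. Given the latent positions, the edges $A^k_{ij}=A^k_{ji}$, $i\le j$, are independent Bernoulli variables with means $P^k_{ij}$. Put $E^k=A^k-P^k$, and write $A_i^k,P_i^k,E_i^k$ for the $i$th rows.

For two vectors or two matrices, $\ip xy$ denotes the \emph{average} of the entrywise products, and $\|x\|^2=\ip xx$. Thus $\|P^k\|^2=n^{-2}\|P^k\|_F^2$. Given sets $\N^k$ of layers and $\N_i^l$ of nodes, the MNS estimator has rows
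\begin{equation}\label{est}
\tilde P_i^k=\frac{\sum_{l\in\N^k}\sum_{i'\in\N_i^l}A_{i'}^l}{\sum_{l\in\N^k}|\N_i^l|}.
\end{equation}

\subsection{Neighborhood selection for layers and nodes}

Layers and nodes are selected by the same rule. For a list $y_1,\dots,y_N$, let
\[
D(a,b)=\max_{c\ne a,b}|\ip{y_a-y_b}{y_c}|.
\]
Let $Q_a(m)$ consist of the $b\ne a$ for which $D(a,b)$ is at most the $m$th smallest of the numbers $D(a,c)$, $c\ne a$. For quantile levels $h_1,h_2\in(0,1]$, put $m_1=\lceil h_1(K-1)\rceil$ and $m_2=\lceil h_2(n-1)\rceil$.
\begin{itemize}
\item $\N^k$ is the set $Q_k(m_1)$ for the list $A^1,\dots,A^K$. As specified in \cite{HHJL} after their Theorem 1, the value $h_1=1/K$ means instead that $\N^k=\{k\}$; then $m_1=1$.
\item $\N_i^l$ is the set $Q_i(m_2)$ for the list $A_1^l,\dots,A_n^l$, with ties at the threshold broken in any way so that $|\N_i^l|=m_2$.
\end{itemize}
The definition in \cite{HHJL} keeps tied nodes, but the proof there treats all node neighborhoods as having the same size. Proposition \ref{nec}(c) shows that ties do have to be broken.

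\section{Theoretical properties}

\begin{definition}[\cite{HHJL}]
Let $L=(L_n,L_K)$. A graphon $f$ belongs to $\F$ if there are two partitions of $[0,1]$ into intervals longer than $\delta$, the node pieces and the layer pieces, with the following property. With the other arguments held fixed, $f(u,v,w)$ is $L_n$-Lipschitz in $u$ on each node piece and $L_K$-Lipschitz in $w$ on each layer piece.
\end{definition}

The two rates and the quantile levels in Theorem 1 of \cite{HHJL} are, for a constant $C>0$,
\begin{equation}\label{tune}
\begin{aligned}
r&=\{\log n/(nK)\}^{1/3},& s&=(\log n/n)^{1/2},\\
h_1&=\max\{Cr,1/K\},\qquad& h_2&=\max\{C^{1/3}r,C^{3/2}s\}.
\end{aligned}
\end{equation}
Limits are taken as $n\to\infty$, and $K$, $\delta$ and $f$ may depend on $n$.

\begin{theorem}\label{main}
Fix $C,\gamma,L_n,L_K>0$. Let $K\lesssim n^2\log n$ and $\delta/r\to\infty$, and use the estimator of Section 2 with the levels \eqref{tune}. If $h_1>1/K$, assume also that
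\begin{equation}\label{extra}
K\gtrsim(n\log n)^{1/2}\quad\text{and}\quad\delta\ge C_0s
\end{equation}
for a sufficiently large constant $C_0$. Then there are constants $C_1,C_2$ such that, for all large $n$,
\begin{equation}\label{bound}
\sup_{f\in\F}\pr\Big\{\max_k\frac1{n^2}\|\tilde P^k-P^k\|_F^2\ge C_1\Big(\frac{\log n}{nK}\Big)^{1/3}+C_2\Big(\frac{\log n}n\Big)^{1/2}\Big\}\le n^{-\gamma}.
\end{equation}
\end{theorem}

This is the conclusion of \cite[Theorem 1]{HHJL}, for every $\gamma$ and for all layers at once. We obtain it by substitution in a finite-sample bound.

\begin{theorem}\label{finite}
For $h_1,h_2\in(0,1]$ and $\lambda>0$, put
\[
\epsilon=\Big(\frac{2\lambda}n\Big)^{1/2}+\frac2n,\qquad
\Delta_1=\frac{2(m_1+\lambda)}{K-1},\qquad
\Delta_2=\frac{2(m_2+\lambda)}{n-1},
\]
except that $\Delta_1=0$ if $h_1=1/K$. Let $f\in\F$ with $\delta\ge\max\{\Delta_1,\Delta_2\}$. With probability at least $1-2n^2K^2e^{-\lambda}$, the estimator of Section 2 satisfies
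\[
\max_k\|\tilde P^k-P^k\|^2\le\frac3{m_1m_2}+12(L_K\Delta_1+L_n\Delta_2)+51\epsilon.
\]
\end{theorem}

Theorem \ref{main} departs from the printed statement through the two conditions in \eqref{extra} and the breaking of ties. Each departure is forced.

\begin{proposition}\label{nec}
Let $L=(1,1)$ and $K\lesssim n^2\log n$, use the levels \eqref{tune}, and fix a layer $k$.
\begin{enumerate}
\item[(a)] If $\delta\le h_2/8$, then for some $f\in\F$ we have $\|\tilde P^k-P^k\|^2\ge1/32$ with probability tending to one.
\item[(b)] If $h_1>1/K$, $K=o((n\log n)^{1/2})$ and $\delta<1/2$, then for some $f\in\F$ and some $\beta$ with $\beta/(r+s)\to\infty$ we have $\|\tilde P^k-P^k\|^2\ge\beta/5$ with probability at least $n^{-o(1)}$.
\item[(c)] If $K=\lceil n^{0.65}\rceil$, $\delta=n^{-0.49}$ and all tied nodes are kept, then for some $f\in\F$ we have $\|\tilde P^k-P^k\|^2\ge n^{-0.48}$ with probability tending to one.
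\end{enumerate}
Parts (a) and (b) hold whether or not ties are broken.
\end{proposition}

The printed hypotheses allow all three cases; for (a), take $K=n$ and $\delta=n^{-3/5}$. Since $h_2\asymp s$ when $h_1>1/K$, parts (a) and (b) show that \eqref{extra} is necessary up to the value of $C_0$. In (c), condition \eqref{extra} holds and $r+s=o(n^{-0.48})$.

It is also asserted in \cite{HHJL} that the rate improves to $O(r)$ when there are many layers. Our proof does not give this, and the next result shows that it fails in general.

\begin{proposition}\label{floor}
Let $K\lesssim n^2\log n$, $\delta<1/8$, $h_2\to0$ and $nh_2/\log n\to\infty$. Let $h_1$ be arbitrary and break ties by node index. Then for some $f\in\F$, with probability tending to one, $\|\tilde P^k-P^k\|^2\gtrsim n^{-1/2}(\log n)^{-2}$ for every $k$.
\end{proposition}

For $K=n$, this lower bound exceeds $r$ by a power of $n$.

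\section{Proofs}
\subsection{The error bound}

The first lemma is the argument of \cite[Section 2.2]{ZLZ}, stated for arbitrary vectors so that it covers nodes and layers alike.

\begin{lemma}\label{geo}
Let $x_1,\dots,x_N\in[0,1]^d$ and $y_1,\dots,y_N\in\mathbb R^d$ satisfy $|\ip{y_a}{y_b}-\ip{x_a}{x_b}|\le\epsilon$ for $a\ne b$. Call $b\ne a$ a companion of $a$ if $\|x_a-x_b\|\le\rho$. If every index has more than $m\ge1$ companions, then
\[
\|x_a-x_b\|^2\le4\rho+8\epsilon\qquad\text{for all $a$ and all }b\in Q_a(m).
\]
\end{lemma}

\begin{proof}
For distinct $a,b,c$, the numbers $\ip{y_a-y_b}{y_c}$ and $\ip{x_a-x_b}{x_c}$ differ by at most $2\epsilon$. Since $\|x_c\|\le1$, every companion $b$ of $a$ has $D(a,b)\le\rho+2\epsilon$. Hence so does every $b\in Q_a(m)$.

Fix such a $b$ and put $u=x_a-x_b$. Then $|\ip u{x_c}|\le\rho+4\epsilon$ for all $c\ne a,b$. Each of $a$ and $b$ has a companion outside $\{a,b\}$, and $\|u\|\le1$. So $|\ip u{x_a}|$ and $|\ip u{x_b}|$ are at most $2\rho+4\epsilon$. Finally, $\|u\|^2=\ip u{x_a}-\ip u{x_b}$.
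\end{proof}

The second lemma contains all the probability. It makes no reference to the selected neighborhoods.

\begin{lemma}\label{prob}
In the setting of Theorem \ref{finite}, the following hold together with probability at least $1-2n^2K^2e^{-\lambda}$.
\begin{enumerate}
\item[(i)] For all $(i,k)\ne(i',l)$,
\begin{equation}\label{rows}
|\ip{A_i^k}{A_{i'}^l}-\ip{P_i^k}{P_{i'}^l}|\le\epsilon,\qquad|\ip{E_i^k}{E_{i'}^l}|\le\epsilon.
\end{equation}
\item[(ii)] Every $\xi_i$ has more than $m_2$ other node positions in its own piece within distance $\Delta_2$. If $h_1\ne1/K$, the same holds for the layer positions, with $m_1$ and $\Delta_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the latent positions. Each quantity in \eqref{rows} has the form $|n^{-1}\sum_jY_j|$ with $|Y_j|\le1$. The terms with $j\notin\{i,i'\}$ are independent and centered, because the edges they involve are all distinct. By Hoeffding's inequality \cite{Hoe}, their sum exceeds $(2n\lambda)^{1/2}$ in absolute value with probability at most $2e^{-\lambda}$. At most two terms remain. Thus (i) fails with probability at most $2nK(nK-1)e^{-\lambda}$.

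Now condition on $\xi_i$ only. The part of its piece within distance $\Delta_2$ has length at least $\Delta_2$, since $\delta\ge\Delta_2$. The number $Y$ of other positions there is binomial, so
\[
\pr(Y\le m_2)\le2^{m_2}\,\mathbb E\,2^{-Y}\le2^{m_2}e^{-(n-1)\Delta_2/2}\le e^{-\lambda}.
\]
The same bound applies to layers. Thus (ii) fails with probability at most $(n+K)e^{-\lambda}\le2nKe^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Work on the event of Lemma \ref{prob}. Taking $i'=i$ in \eqref{rows} and averaging over $i$ gives
\begin{equation}\label{layers}
|\ip{A^k}{A^l}-\ip{P^k}{P^l}|\le\epsilon\qquad(k\ne l).
\end{equation}
Part (ii) and the Lipschitz conditions supply companions. Lemma \ref{geo}, applied to the rows of each layer and to the layers themselves, therefore yields
\begin{equation}\label{bias}
\begin{aligned}
\|P_{i'}^l-P_i^l\|^2&\le4L_n\Delta_2+8\epsilon&&(i'\in\N_i^l),\\
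\|P^l-P^k\|^2&\le4L_K\Delta_1+8\epsilon&&(l\in\N^k).
\end{aligned}
\end{equation}
When $\N^k=\{k\}$, the second line is trivial and needs no lemma.

Let $\operatorname{avg}$ denote the average over the $M=|\N^k|m_2\ge m_1m_2$ pairs $(i',l)$ in \eqref{est}. Then
\[
\tilde P_i^k-P_i^k=\operatorname{avg}E_{i'}^l+\operatorname{avg}(P_{i'}^l-P_i^l)+\frac1{|\N^k|}\sum_{l\in\N^k}(P_i^l-P_i^k).
\]
This writes $\tilde P^k-P^k$, row by row, as a sum of three matrices. The squared norm of a row of the first is an average of $M^2$ inner products. The $M$ diagonal ones are at most $1$, and the others are at most $\epsilon$ by \eqref{rows}. So the first matrix has squared norm at most $1/M+\epsilon$. By convexity, the second and third obey the first and second bounds in \eqref{bias}, respectively. The inequality $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
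Take $\lambda=\log(2n^{2+\gamma}K^2)=O(\log n)$. Then $\epsilon$ and $1/m_2$ are $O(s)$, and $\Delta_2=O(r+s)$. Note that $(s/r)^2=Kr$.

If $h_1=1/K$, then $s=O(r)$, so $\Delta_1=0$ and $\Delta_2=o(\delta)$. Otherwise $r=O(s)$, and \eqref{extra} gives $\Delta_1=O(r+K^{-1}\log n)=O(s)$, so $\max\{\Delta_1,\Delta_2\}\le C_0s\le\delta$ for large $C_0$. In both cases Theorem \ref{finite} applies, and it bounds the error by $O(r+s)$ with probability at least $1-n^{-\gamma}$.
\end{proof}

\subsection{The counterexamples}

We identify an interval with the set of nodes whose positions lie in it. Unless another probability is given, estimates hold with probability tending to one, uniformly over nodes and layers. Counts are controlled by the binomial Chernoff bound and a union bound. Each graphon is extended by symmetry and is zero where unspecified. We write $w'$ for the distance from $w$ to the left end of its layer piece.

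\begin{proof}[Proof of Proposition \ref{nec}(a)]
Choose a power of two $R\in[4/h_2,8/h_2)$. Let $H$ be the Sylvester--Hadamard matrix of order $R$, which is symmetric with entries $\pm1$ and $H^2=RI$. Cut $[0,1]$ into $R$ equal blocks and set $f=(1+H_{ab})/2$ between blocks $a$ and $b$. Then $f\in\F$ and $A^l=P^l$ for all $l$. Every block has between $n/(2R)$ and $2(n-1)/R$ nodes.

For a node $i$ in block $a$, let $\pi_b$ be the fraction of the rows averaged in \eqref{est} that come from block $b$. Then $\pi_a\le2(n-1)/(Rm_2)\le1/2$, and
\[
\|\tilde P_i^k-P_i^k\|^2\ge\frac1{8R}\sum_c\Big\{\sum_b(\pi_b-1_{b=a})H_{bc}\Big\}^2=\frac18\sum_b(\pi_b-1_{b=a})^2\ge\frac1{32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{nec}(b)]
Here $1/K\lesssim r\lesssim s$ and $Ks=o(\log n)$. Choose $\beta$ with $\beta/s\to\infty$ and $K\beta=o(\log n)$. Then $\beta\to0$ and $m_1=o(K\beta)$. Use the halves $W=[0,1/2)$ and $S=[1/2,1]$ as both node and layer pieces. Set $f=1/2+w'$ on $W\times W$, and set $f=\beta^{1/2}$ on $S\times S$ when $w<1/2$.

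With probability at least $(1-60\beta)^K/4=n^{-o(1)}$, we have $\eta_k\le1/4$ and no other layer position lies within $30\beta$ of $\eta_k$. Given this event, the following hold with probability tending to one: at least $m_1$ layer positions lie in $[\eta_k+1/2,\eta_k+1/2+\beta]$; both $|W|^2$ and $|S|^2$ exceed $n^2/5$; and \eqref{layers} holds with $\epsilon=O(s)=o(\beta)$. The last claim is valid because Lemma \ref{prob}(i) was proved for arbitrary fixed latent positions.

Those $m_1$ layers have $D(k,l)\le2\beta+2\epsilon$. Every $l\ne k$ with $\eta_l<1/2$ has
\[
D(k,l)\ge|\eta_k-\eta_l|/10-2\epsilon\ge3\beta-2\epsilon.
\]
Hence all layers in $\N^k$ have $\eta_l\ge1/2$. So $\tilde P^k$ vanishes on $S\times S$, where $P^k=\beta^{1/2}$, and the error is at least $\beta/5$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nec}(c)]
Use $T=\lceil n^{0.07}\rceil$ equal layer pieces, and let $t_l$ index the piece containing $\eta_l$. Put $\beta=Th_1/160\asymp n^{-0.48}(\log n)^{1/3}$, and note that $m_1/T\gtrsim n^{0.03}$. The node pieces are $W$, of length $1/4$; $B_1,\dots,B_T$, each of length $1/(4T)$; $S_1,\dots,S_T$, each of length $\beta$; and the remainder $Z$. Set $f=1/2+w'$ on $W\times W$. Set $f=1$ on $B_t\times S_t$ unless $w$ lies in the $t$th layer piece.

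The numbers of nodes in these pieces equal their means up to relative error $O(n^{-1/4})=o(1/T)$. Hoeffding's inequality, applied over all node pairs, gives \eqref{layers} with $\epsilon=O(n^{-1}\log n)=o(h_1/T)$. Therefore, for distinct $k,l,c$,
\[
32\ip{A^k-A^l}{A^c}=\frac{h_1}{10}(1_{t_c=t_k}-1_{t_c=t_l})+\{1+o(1)\}(\eta_k'-\eta_l')+o(h_1/T).
\]
Every layer piece contains many layers, so maximizing over $c$ gives
\[
32D(k,l)=\frac{h_1}{10}1_{t_l\ne t_k}+\{1+o(1)\}|\eta_k'-\eta_l'|+o(h_1/T).
\]
For fixed $x>0$, let $\Lambda(x)=\{l\ne k:32D(k,l)\le h_1/10+xh_1/T\}$. This set has at most $\{1/5+o(1)\}m_1$ layers in piece $t_k$. In each other piece it has between $\{x-o(1)\}m_1/T$ and $\{2x+o(1)\}m_1/T$ layers. Thus $|\Lambda(1/10)|<m_1\le|\Lambda(2)|\le5m_1$, and so $\Lambda(1/10)\subset\N^k\subset\Lambda(2)$.

Take $t\ne t_k$, $i\in B_t$ and $j\in S_t$, so that $P^k_{ij}=1$. The average $\tilde P^k_{ij}$ includes at most $5m_1|B_t|=O(m_1n/T)$ ones. At least $m_1/(20T)$ selected layers lie in piece $t$. In each of them $i$ is isolated, so all nodes of $Z$ are at distance zero from $i$ and are kept. The average therefore includes at least $m_1|Z|/(20T)\asymp m_1n/T$ zeros, and $1-\tilde P^k_{ij}\gtrsim1$. The number of such pairs $(i,j)$ is of order $\beta n^2$. So the error is at least a constant times $\beta$, which exceeds $n^{-0.48}$ for large $n$.
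\end{proof}

\begin{proof}[Proof of Proposition \ref{floor}]
Let $U,V,W,X$ be the quarters of $[0,1]$ and let $U_1$ be the left half of $U$. Put $p=(\log n)^{-2}$ and $\theta=p^{1/2}n^{-1/4}$. In every layer, set $f=p$ on $U\times V$, $f=1/2$ on $V\times W$, and $f=\theta$ on $U_1\times X$. For distinct $i,i'\in U$, consider $g_c=|\ip{A_i^l-A_{i'}^l}{A_c^l}|$ with $c\ne i,i'$.

If $c\in V\cup X$, then $g_c=0$. If $c\in U$, the summands are independent and bounded by $1$, with means at most $\theta^2$ in absolute value and variances at most $2p^2$. Bernstein's inequality then gives $g_c=O(ps)=o((p/n)^{1/2})$.

The rows $A_i^l$ and $A_{i'}^l$ differ in $J\ge np/4$ coordinates of $V$. Given these rows, the numbers $ng_c$, $c\in W$, are absolute values of independent shifted $\mathrm{Bin}(J,1/2)$ variables. The atoms of this law are at most $J^{-1/2}$, so each number exceeds $J^{1/2}/8$ with probability at least $1/2$. Hence $\max_{c\in W}g_c\gtrsim(p/n)^{1/2}$, and $D(i,i')$ is attained in $W$. Also $D(i,i')=O(s)$ by \eqref{rows}.

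If instead $i'\notin U$, take $c\in W\setminus\{i'\}$. Then $\ip{A_i^l}{A_c^l}\sim p/8$, while $\ip{A_{i'}^l}{A_c^l}$ is either $0$ or $1/16+o(1)$. So $D(i,i')\ge p/9$.

For $i\in U$, the set $\N_i^l$ therefore coincides with the $m_2$ nodes of $U\setminus\{i\}$ having the smallest $\max_{c\in W}g_c$. The latter set is determined by the quarters of the nodes and the edges meeting $V$. Given these, nodes of $U$ belong to $U_1$ independently with probability $1/2$. Since $m_2/\log n\to\infty$, at most two thirds of each such set lies in $U_1$. Rows from $U_1$ have mean $\{1+o(1)\}\theta$ over $X$, and the other rows from $U$ vanish there. So $\tilde P^k$ has mean at most $3\theta/4$ on $U_1\times X$, where $P^k=\theta$. This gives $\|\tilde P^k-P^k\|^2\gtrsim\theta^2$.
\end{proof}

\section{Discussion}

Theorem \ref{finite} also covers other quantile levels. For many layers, the proof in \cite{HHJL} uses $h_1=h_2=Cr$ in place of \eqref{tune}. With those levels and $n^{1/2}\log n\lesssim K\lesssim n^2/(\log n)^2$, our choice of $\lambda$ makes $\Delta_1$, $\Delta_2$ and $1/(m_1m_2)$ all $O(r)$. In that range, with ties broken, \eqref{bound} follows from $\delta/r\to\infty$ alone.

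Equal neighborhood sizes are used only to give each layer the same weight in every row. When $\N^k=\{k\}$, tied nodes may therefore be kept, and the proof recovers the Frobenius bound of \cite{ZLZ}.

Proposition \ref{floor} explains why concentration for pairs of rows is enough. MNS selects nodes from one layer at a time, and averaging more layers does not remove the resulting bias. Averaging similar layers before selecting nodes, as \cite{ZCL,LLR} do for layers ordered in time, is a natural way to seek a faster rate.

\begin{thebibliography}{9}
\bibitem{ZLZ} Y. Zhang, E. Levina, J. Zhu, Estimating network edge probabilities by neighbourhood smoothing, Biometrika 104 (2017) 771--783.
\bibitem{Iss} Y. Issartel, On the estimation of network complexity: dimension of graphons, arXiv:1909.02900 (2019).
\bibitem{ZCL} Z. Zhao, L. Chen, L. Lin, Change-point detection in dynamic networks via graphon estimation, arXiv:1908.01823 (2019).
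\bibitem{LLR} J. Lee, T. Li, A. J. Rothman, Nonparametric estimation of time-varying network connections by multi-stage smoothing, arXiv:2605.06862 (2026).
\bibitem{HHJL} Y. He, Z. Huang, B. Jing, D. Li, Joint estimation of edge probabilities for multi-layer networks via neighborhood smoothing, arXiv:2601.20219 (2026).
\bibitem{GLWZ} D. Guo, D. Li, J. Wang, W.-X. Zhou, Connection probabilities estimation in multi-layer networks via iterative neighborhood smoothing, arXiv:2602.21490 (2026).
\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13--30.
\end{thebibliography}
\end{document}
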